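# Lexicographic Kinodynamic Motion Planning: The Exact Worst-Case Number of Plans for Asymptotic Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razzaq et al. recently proposed an asymptotically near-optimal kinodynamic planner for two lexicographically ordered costs, and left the case of three or more open. We determine how far any planner can go. Suppose that each of the $N$ optimal costs lies in a known unit interval. At every iteration the planner reports a list of plans, and in the limit some listed plan must exceed the lexicographic optimum by at most $\eta\in(0,1)$ in every cost. For Lipschitz problems with a robust optimum and a closed set of achievable costs, we prove that the least list size that works on all instances is exactly the size of the largest antichain in $\{1,\dots,\lceil1/\eta\rceil\}^{N-2}$. Thus one plan suffices for three objectives, four objectives require $\lceil1/\eta\rceil$ plans, and fixed $N\ge3$ requires $\Theta(\eta^{-(N-3)})$. The lower bound holds for randomized planners with exact cost evaluations and unlimited computation, on an obstacle-free planar system with smooth costs. If closedness is dropped and the clearance of the optimum is unknown, the same formula holds with $N-1$ in place of $N-2$.

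## I. Introduction

Robots are often given objectives in a strict order of importance. A vehicle, for instance, may rank safety above traffic rules, and traffic rules above comfort [3], [4]. The desired motion is then a *lexicographic optimum*: it minimizes the first cost, breaks ties with the second, and so on. A planner that examines finitely many trajectories at a time cannot recognize exact ties, so it is unclear how much of such an ordering it can respect.

Building on Stable Sparse-RRT [2], Razzaq, Theurkauf, Ahmed, and Lahijanian [1] propose lexSST, which replaces ties by tolerance windows. For two objectives, they bound the amount by which each returned cost exceeds its optimal value. They observe that with three objectives the windows can discard the optimum, and they leave the extension to three or more as an open question. Their fallback is to approximate the entire Pareto front.

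Related obstructions are known in optimization. For convex two-level problems, Zhang et al. [5] show that zero-respecting first-order methods cannot guarantee two-sided accuracy in a fixed number of steps, although one-sided accuracy is attainable. Closest to our question, Abernethy, Schapire, and Syed [6] study lexicographic maxima of sorted vectors. They show that an exponential scalarization always recovers the first two components, while it and the tolerance method can both fail on later ones. Smooth bilevel programs can be very irregular [7], and convex three-level problems can be solved under additional assumptions [8]. These results do not decide whether some other planner could be near-optimal in the limit, or how many candidates it would need.

We answer both questions. Let $q=\lceil1/\eta\rceil$, and let $W(q,m)$ be the size of the largest antichain in $\{1,\dots,q\}^m$. For Lipschitz problems with a robust optimum in a known unit box, our contributions are the following.

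- Under a closedness assumption, we give a planner that is asymptotically $\eta$-near-optimal with $W(q,N-2)$ plans. For three objectives it returns a single plan.
- We prove that no planner can use fewer in the worst case. For deterministic programs, this remains true if they may read the source code of the costs.
- Without closedness or a known clearance, we show that the exact answer is $W(q,N-1)$. Two objectives are then the limit for a single plan.
- We show that, even with closedness, a planner can be forced to report $W(q,N-1)$ distinct plans over its run.

Our upper bound combines the windows of [1] with the standard grid for approximate Pareto sets [9], [10]. Our lower bounds use perturbations hidden from an oracle, as in [11], scheduled by a movable-marker argument of the kind used in computability theory [12], [13]. Lists in the limit have also been studied in language identification [14].

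## II. Problem Formulation

Consider a system $\dot x=f(x,u)$ with measurable controls in a compact set $\mathbb U$, free space $\mathbb X_f\subseteq\mathbb R^d$, initial state $x_0$, and goal $\mathbb X_G\subseteq\mathbb X_f$. A trajectory is *valid* if it stays in $\mathbb X_f$. A *plan* is a valid trajectory from $x_0$ that ends in $\mathbb X_G$. There are $N\ge2$ costs,
$$c_i(\pi)=\int_0^T\ell_i(\pi(t),u(t))\,dt,\qquad C=(c_1,\dots,c_N),$$
where each $\ell_i$ is bounded below by a positive constant. We write $\pi^*$ for a plan whose cost vector $C^*=(c_1^*,\dots,c_N^*)$ is lexicographically least. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

**Assumption 1 (Regularity).** The functions $f$ and $\ell_i$ are locally Lipschitz. An optimum $\pi^*$ exists, and $C^*\in b+[0,1]^N$ for a known vector $b$. If $T$ is the duration of $\pi^*$, then for some $a,t_0>0$ it can be continued to time $T+t_0$ so that:

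- the continued trajectory lies in the interior of $\mathbb X_f$;
- for $0<t\le t_0$, the closed ball of radius $at$ about $\pi^*(T+t)$ lies in $\mathbb X_G$.

The unit box fixes the scale of each cost. The last two conditions say that the optimum has some clearance and enters the goal transversally.

**Assumption 2 (Closedness).** Every sequence of plans with $c_1(\pi_n)\to c_1^*$ satisfies $\liminf_n c_2(\pi_n)\ge c_2^*$.

This holds whenever the set of achievable pairs $(c_1,c_2)$, enlarged by the nonnegative quadrant, is closed. The usual hypotheses for existence of optimal controls ensure this: compact $\mathbb X_f$, closed $\mathbb X_G$, convex $\mathbb U$, dynamics affine in $u$, and running costs convex in $u$ [16].

**Definition 1 ($k$-planner).** A $k$-planner is given $f,\mathbb U,x_0,\mathbb X_f,\mathbb X_G$, and $b$. In iteration $n$, it adaptively queries the exact cost vectors of finitely many valid trajectories, which may start anywhere. It then reports a list $L_n$ of at most $k$ plans. It may be randomized, and its time and memory are unrestricted.

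**Definition 2 (Asymptotic $\eta$-near-optimality).** The error of a list is
$$e(L)=\min_{\pi\in L}\ \max_i\ \big(c_i(\pi)-c_i^*\big),$$
with $e(\emptyset)=\infty$. A planner is *asymptotically $\eta$-near-optimal* on an instance if $\limsup_n e(L_n)\le\eta$ almost surely.

For $k=1$, this is the additive form of the guarantee sought in [1]. As there, a plan is not penalized for beating the optimum in a lower-priority cost.

**Problem 1.** Given $N$ and $\eta\in(0,1)$, find the least $k$ for which some $k$-planner is asymptotically $\eta$-near-optimal on every instance satisfying the assumptions.

*Approach Overview.* Under Assumption 2, the values $c_1^*$ and $c_2^*$ can be learned in the limit. A planner can then cover the Pareto front of the remaining $N-2$ costs. We show that this cannot be improved, by building an instance whose optimum is a point of that front which the planner omits infinitely often.

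## III. Preliminaries

Throughout, let
$$q=\lceil1/\eta\rceil,\qquad \eta^+=\frac1{q-1},\qquad\text{so that}\qquad \frac1q\le\eta<\eta^+\le1 .$$

An *antichain* is a set of vectors, none of which is at most another. By the theorem of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk [15], $W(q,m)$ is the largest coefficient of $(1+x+\dots+x^{q-1})^m$. In particular,
$$W(q,0)=W(q,1)=1,\qquad W(q,2)=q,\qquad W(q,3)=\lceil3q^2/4\rceil,$$
and $q^{m-1}/m\le W(q,m)\le q^{m-1}$ for $m\ge1$.

Let $[t]=\min\{1,\max\{0,t\}\}$. The *cell* of a value $t$ of the $i$-th cost is
$$g_i(t)=\max\{1,\lceil q\,[t-b_i]\rceil\}\in\{1,\dots,q\}.$$
This function is nondecreasing and satisfies $[t-b_i]\le g_i(t)/q\le[t-b_i]+1/q$. Hence, for $\varepsilon\ge0$,
$$g_i(t)\le g_i(t')\ \text{ and }\ t\le b_i+1+\varepsilon\quad\Longrightarrow\quad t\le\max\{t',b_i\}+\tfrac1q+\varepsilon.\tag{1}$$

## IV. Lexicographic Planning with Lists

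Our planner, lexList, selects from finite sets $Q_n$ of candidate plans. It needs a known positive sequence $\varepsilon_n\to0$ such that, for all sufficiently large $n$,
$$\text{some }\pi_n\in Q_n\text{ satisfies }C(\pi_n)\le C^*+\varepsilon_n\mathbf 1.\tag{2}$$

Any Pareto-front planner with this property can supply $Q_n$. To keep the analysis self-contained, we use the following exhaustive choice. Take a finite $1/n$-net $\mathbb U_n\subseteq\mathbb U$, and divide time into slots of length $1/(n^2|\mathbb U_n|)$. Let $Q_n$ consist of the plans that use one control from $\mathbb U_n$ per slot and whose duration is a multiple of $1/n$ not exceeding $n$. Set $\varepsilon_n=n^{-1/2}$.

**Algorithm 1: lexList with $r\in\{1,2\}$ windows, iteration $n$.**

1. Let $A_n$ contain the plans $\pi\in Q_n$ with $c_1(\pi)\le\min_{Q_n}c_1+\varepsilon_n$ and $C(\pi)\le b+(1+\varepsilon_n)\mathbf 1$. If there are none, report $\emptyset$.
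2. If $r=1$, let $B_n=A_n$. If $r=2$, let $\mu_n=\min_{A_n}c_2$ and $B_n=\{\pi\in A_n:c_2(\pi)\le\mu_n+\eta\}$.
3. Assign each $\pi\in B_n$ the cell vector $(g_i(c_i(\pi)))_{i>r}$.
4. Report one plan for each componentwise minimal cell vector that occurs.

The essential choice is that the first window shrinks while the second stays fixed.

## V. Analysis

We first analyze lexList and then show that its list size is optimal. All proofs are in the appendix.

### A. Analysis of lexList

**Lemma 1.** Under Assumption 1, the sets $Q_n$ above satisfy (2) for all sufficiently large $n$.

**Theorem 1 (Near-optimality).** lexList reports at most $W(q,N-r)$ plans per iteration. It is asymptotically $\eta$-near-optimal under Assumption 1 when $r=1$, and under Assumptions 1 and 2 when $r=2$.

The planner needs neither the Lipschitz constants nor the clearance. It also never uses the order among $c_3,\dots,c_N$.

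### B. Limitations of Arbitrary Planners

The next result shows that using this order cannot save even one plan.

**Theorem 2 (Lower bound).** Let $N\ge4$. For every $k$-planner, there is an instance satisfying Assumptions 1 and 2 on which
$$\liminf_{n\to\infty}\ \mathbb P\big(e(L_n)<\eta^+\big)\le\frac{k}{W(q,N-2)}.$$
The instance is planar, its free space is a rectangle, and its running costs are $C^\infty$. Only $c_1$ depends on the planner.

The probability is sharp: for $k\le W(q,N-2)$, it is attained by reporting $k$ random members of the list of lexList (or the whole list, if shorter).

These instances also have additive, monotone, non-degenerate, Lipschitz costs and a $\delta$-robust optimum in the sense of [1], with constants independent of the planner. Hence no algorithm extends the single-plan guarantee of lexSST to four objectives. Black-box access is not the cause.

**Theorem 3 (Known costs).** Let $k<W(q,N-2)$. Consider a deterministic program that receives programs evaluating the running costs to any precision. Suppose it reports an infinite sequence of lists of at most $k$ plans, given by rational piecewise-constant controls. Then, on some instance of the form in Theorem 2, $e(L_n)\ge\eta^+$ infinitely often.

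Closedness is what makes the third objective tractable.

**Theorem 4 (Without closedness).** Let $N\ge3$. For every $k$-planner, there is a planar instance with $C^\infty$ running costs, satisfying Assumption 1, on which
$$\liminf_{n\to\infty}\ \mathbb P\big(e(L_n)<\eta^+\big)\le\frac{k}{W(q,N-1)}.$$
The optimum has positive clearance, whose value depends on the planner.

Asymptotic $\eta$-near-optimality implies $\mathbb P(e(L_n)<\eta^+)\to1$. Theorems 1, 2, and 4 therefore solve Problem 1.

**Corollary 1.** The least $k$ in Problem 1 is exactly $W(q,N-2)$ under Assumptions 1 and 2, and exactly $W(q,N-1)$ under Assumption 1 alone.

### C. Revisions of the Answer

The shorter lists are possible only because a planner may change its answer.

**Theorem 5 (Total number of plans).** Consider instances satisfying Assumptions 1 and 2.

(a) Let a planner be asymptotically $\eta$-near-optimal on all of them, and let $\gamma>0$. On some instance, with probability at least $1-\gamma$, it reports at least $W(q,N-1)$ distinct plans over its run.

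(b) Suppose that $\eta>1/q$, and that the planner is given an index $n_0$ at which (2) holds and $3\varepsilon_{n_0}\le\eta-1/q$. Then asymptotic $\eta$-near-optimality is achievable with at most $W(q,N-2)$ plans per list and at most $W(q,N-1)$ plans in total.

In particular, a planner that must commit to one final list needs $W(q,N-1)$ plans. A three-objective planner that reports a single plan can be forced to replace it $q-1$ times.

## VI. Case Studies

*Case Study 1: Three objectives.* Suppose the achievable costs, up to a common shift, are $C^*=(0,1,0)$ and $(t^2,1-t,1)$ for $t\in[0,1]$. A first window of width $\varepsilon<1$ admits a plan with $c_2=1-\sqrt\varepsilon$. A second window of the same width then discards $C^*$, however small $\varepsilon$ is. This is the failure described in [1]. A second window of fixed width $\eta$ retains $C^*$ once $\varepsilon\le\eta^2$.

*Case Study 2: Four objectives.* Take two lanes with $(c_3,c_4)=(0,1)$ and $(1,0)$, so that lane 1 wins ties. The lanes tie in $(c_1,c_2)$ over a region of endpoints. Lane 2 also has endpoints with the same $c_1$ and slightly smaller $c_2$.

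Whenever the planner reports lane 2, we lower $c_1$ on an unqueried part of the tied region and reproduce the same picture there. If this happens finitely often, lane 2 is optimal, but the planner eventually stops reporting it. If it happens infinitely often, the advantage of lane 2 vanishes and lane 1 is optimal. Either way, the planner is wrong infinitely often.

*Case Study 3: List sizes.* For $\eta=0.1$, Corollary 1 gives the following values.

| Objectives $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Assumptions 1 and 2 | 1 | 1 | 10 | 75 | 670 |
| Assumption 1 only | 1 | 10 | 75 | 670 | 6000 |

## VII. Conclusion

For regular problems with closed cost sets, near-optimal lexicographic planning with one plan extends to three objectives and no further. Beyond three, a planner needs as many plans in the worst case as it would if the costs after the second were unranked.

These results concern what is possible in the limit. We give no convergence rate, and our candidate generator is not efficient. The hard costs are smooth but not analytic, so structured cost classes may permit shorter lists. A sparse-tree implementation of the three-objective planner is a natural next step.

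## Appendix

### A. Proof for Lemma 1

Append the accumulated costs to the state. This gives $\dot z=G(z,u)$ with $G=(f,\ell_1,\dots,\ell_N)$. Let $z^*$ and $u^*$ describe the continued optimum. On a compact tube around it, contained in the free space, $G$ is bounded and Lipschitz. Constants below depend on the instance but not on $n$.

Round $u^*$ measurably to $\mathbb U_n$, and divide time into periods of length $1/n$. Within each period, give each control value a whole number of slots, matching its occupation time to within one slot and filling the period. At any fixed state, the integral of $G$ over the period changes by $O(n^{-2})$ through rounding. It changes by $O(|\mathbb U_n|/(n^2|\mathbb U_n|))=O(n^{-2})$ through reallocation.

Both trajectories move by $O(1/n)$ during a period. While the new trajectory stays in the tube, its distance $D_j$ from $z^*$ after $j$ periods therefore satisfies
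$$D_{j+1}\le(1+K/n)D_j+K/n^2,\qquad D_0=0.$$
So the distance is at most $K'/n$ throughout the complete periods in $[0,T+t_0]$. For large $n$, the trajectory never leaves the tube.

Stop at the first multiple $T_n$ of $1/n$ with $a(T_n-T)\ge K'/n$. For large $n$, Assumption 1 puts the endpoint in $\mathbb X_G$, so this is a plan in $Q_n$. Since $T_n-T=O(1/n)$, its costs differ from $C^*$ by $O(1/n)$, which is eventually below $n^{-1/2}$. ∎

### B. Proof for Theorem 1

The minimal cell vectors form an antichain in $\{1,\dots,q\}^{N-r}$, which gives the size bound.

Let $n$ be large and let $\pi_n$ be as in (2). Since $\min_{Q_n}c_1\ge c_1^*$, we have $\pi_n\in A_n$. Every member of $A_n$ has $c_1\le c_1^*+2\varepsilon_n$.

If $r=2$, Assumption 2 gives $\liminf\mu_n\ge c_2^*$, while $\mu_n\le c_2(\pi_n)\le c_2^*+\varepsilon_n$. Thus $\mu_n\to c_2^*$. It follows that $\pi_n\in B_n$ for large $n$, and that every member of $B_n$ has $c_2\le c_2^*+\eta+\varepsilon_n$.

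For either value of $r$, some reported plan $\pi$ has a cell vector at most that of $\pi_n$. By (1), $c_i(\pi)\le c_i^*+1/q+2\varepsilon_n$ for all $i>r$. Hence $e(L_n)\le\eta+2\varepsilon_n$. ∎

### C. The Hard Instances

Let $m\in\{N-2,N-1\}$ and $M=W(q,m)$. Let $v^1,\dots,v^M$ be a largest antichain in $\{0,\eta^+,2\eta^+,\dots,1\}^m$, listed in increasing lexicographic order. For $i\ne j$, some coordinate of $v^i-v^j$ is at least $\eta^+$.

*Geometry.* The state is $(s,y)$, with $\dot s=1$, $\dot y=u\in[-1,1]$, and $x_0=(0,0)$. Put $S=4M+4$ and
$$\mathbb X_f=[-1,S+1]\times[-S-2,S+2],\qquad \mathbb X_G=\mathbb X_f\cap\{s\ge S\}.$$
For $1\le j\le M$, *lane* $j$ consists of the ordinates $4j+w$ with *offset* $w\in[0,1]$. It lies inside *block* $j$, the interval $[4j-1,4j+2]$. The blocks are disjoint.

*Costs.* Fix smooth, compactly supported functions $h_2,\dots,h_N$ of $y$, the last $m$ of which equal $v^j$ on block $j$. When $m=N-2$, also require $h_2(4j+w)=w$ on the lanes. Fix a smooth $H_0:\mathbb R\to[0,1]$ that vanishes exactly on the lanes and equals 1 outside the blocks. The first function will be a finite or infinite sum
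$$h_1=H_0-\sum_{n\ge1}a_n\varphi_n,\qquad a_n>0,\qquad a_n\|\varphi_n\|_{C^{n+1}}\le2^{-n},\tag{3}$$
where each $\varphi_n:\mathbb R\to[0,1]$ is smooth, attains 1, and is supported in the lanes. Thus $h_1$ is $C^\infty$, $\|h_1-H_0\|_{C^2}\le1$, and $\sum a_n\le1$. We write $H_n$ for (3) truncated after $n$ terms.

Fix a smooth $\chi$ with $\chi(s)=0$ for $s\le S-1$ and $\chi(s)=1$ for $s\ge S$. Set
$$\ell_i=\Lambda+\chi'(s)h_i(y)+\chi(s)h_i'(y)u,$$
where the integer $\Lambda$ is large enough that $\ell_i\ge1$ for every choice in (3). With $h=(h_1,\dots,h_N)$, a trajectory from $(s,y)$ to $(s',y')$ has cost vector
$$\Lambda(s'-s)\mathbf 1+\chi(s')h(y')-\chi(s)h(y).\tag{4}$$

*Basic properties.* A plan ending at $(s,y)$ costs $\Lambda s\mathbf 1+h(y)$. The reachable endpoints form a compact set, so an optimum exists and Assumption 2 holds.

The minimum of $h_1$ is attained only in the lanes, and every lane point is reachable at $s=S$. Hence $C^*$ is $\Lambda S\mathbf 1$ plus the lexicographic minimum of $h$ over the lanes. A straight line attains it, and Assumption 1 holds with $b=\Lambda S\mathbf 1-(1,0,\dots,0)$, $a=1$, and $t_0=1/2$. This line remains valid and dynamically feasible when its endpoints move by up to $1/2$.

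A list *visits* $j$ if one of its plans ends in block $j$. If the optimum ends in lane $j$, then
$$L\text{ does not visit }j\quad\Longrightarrow\quad e(L)\ge\eta^+.\tag{5}$$
Indeed, a plan ending in another block loses at least $\eta^+$ in one of the last $m$ costs. A plan ending outside all blocks loses at least 1 in $c_1$.

**Lemma 2 (Hidden intervals).** Fix a planner, an instance, an iteration $n$, and $\gamma>0$. Let $Z$ be the set of offsets of the query endpoints, in iterations $1,\dots,n$, that lie in a lane and have $s>S-1$.

(a) Every nondegenerate interval has in its interior a nondegenerate closed interval $I$ with $\mathbb P(Z\cap I\ne\emptyset)\le\gamma$.

(b) For all sufficiently small $\rho>0$, $\mathbb P(Z\cap(0,\rho]\ne\emptyset)\le\gamma$.

(c) Suppose that, among the free states with $s>S-1$, $h_1$ is changed only at lane points with offsets in a set $D$. For the same random seed, the first $n$ lists are unchanged whenever $Z\cap D=\emptyset$.

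*Proof.* The set $Z$ is almost surely finite, which gives (b). For (a), choose $R\ge1$ with $\mathbb P(|Z|>R)\le\gamma/2$, and take at least $2R/\gamma$ disjoint closed subintervals. When $|Z|\le R$, at most $R$ of them meet $Z$. So one of them satisfies $\mathbb P(|Z|\le R,\ Z\cap I\neq\emptyset)\le\gamma/2$. Part (c) follows from (4) by induction on the queries. ∎

### D. Proof for Theorem 2

Take $m=N-2$. After stage $n$ we hold $H_n$ and disjoint nondegenerate closed intervals in $(0,1)$, ordered from left to right as
$$J_M^n<\dots<J_1^n.$$
At stage 0 these are arbitrary. The interval $J_i^n$ is used in lanes $i,\dots,M$, and the *active set* is
$$Y_n=\{4j+w:\ w\in J_i^n,\ 1\le i\le j\le M\}.$$

*Stage $n$.* Consider the first $n$ iterations of the planner on the instance $h_1=H_{n-1}$. A list visits at most $k$ blocks, so some index $j_n$ is visited by $L_n$ with probability at most $k/M$.

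By Lemma 2(a), choose nondegenerate closed intervals $I_M<\dots<I_1$ of length at most $1/n$ such that
$$I_i\subset J^{n-1}_{\min\{i,j_n\}},\qquad \mathbb P(Z\cap I_i\ne\emptyset)\le\frac1{Mn}.$$
Thus the intervals with $i\le j_n$ shrink in place, while the others move inside $J^{n-1}_{j_n}$. Choose $J_i^n$ in the interior of $I_i$.

Let $\varphi_n$ equal 1 on $Y_n$ and be supported in $\{4j+w:w\in I_i,\ i\le j\}$. This set lies in $Y_{n-1}$, because $\min\{i,j_n\}\le j$. Choose $a_n$ as in (3). Running all stages defines $h_1$.

*The planner on the final instance.* The supports of the $\varphi_n$ are nested, so $h_1$ differs from $H_{n-1}$ only on the support of $\varphi_n$. By Lemma 2(c), on the final instance,
$$\mathbb P(L_n\text{ visits }j_n)\le k/M+1/n.\tag{6}$$

*The optimum of the final instance.* On $Y=\bigcap_nY_n$ we have $h_1=-\sum a_n$. If $y\notin Y_n$, then $\varphi_{n+1}(y)=0$, so $h_1(y)$ is strictly larger. Hence the nonempty compact set $Y$ is exactly the set of minimizers of $h_1$.

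Let $j^*=\liminf_nj_n$. For large $n$ we have $j_n\ge j^*$. So, for each $i\le j^*$, the intervals $J_i^n$ are eventually nested and shrink to a point $w_i$. These points satisfy $w_{j^*}<\dots<w_1$.

For infinitely many $n$ we have $j_n=j^*$, and then $J_i^n\subset J^{n-1}_{j^*}$ for every $i\ge j^*$. Intersecting the active sets along these stages gives
$$Y=\{4j+w_i:\ i\le j^*,\ i\le j\le M\}.$$

The second cost is the offset, so it selects the points $4j+w_{j^*}$ with $j\ge j^*$. Among these, the remaining costs select $j=j^*$, because the $v^j$ increase lexicographically. The optimum therefore ends in lane $j^*$.

Applying (5) and (6) at the infinitely many $n$ with $j_n=j^*$ proves the theorem. ∎

### E. Proof for Theorem 3

Choose the fixed functions of Appendix C to be computable together with their derivatives. For any program text $p$, define a function $h_1^p$ as follows.

Simulate the planner, giving it $p$ as the program for $\ell_1$. If its $n$-th list appears at computation step $t\ge n$, perform stage $n$ of Appendix D with these changes:

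- take $j_n$ to be an index that the list does not visit, which exists and can be computed because $k<M$;
- use rational intervals and computable bump functions, and omit the condition involving $Z$;
- require $a_n\|\varphi_n\|_{C^{n+1}}\le2^{-t}$.

Malformed output is ignored. Simulating $t$ steps determines $h_1^p$ and its derivative to within $2^{-t}$, whatever $p$ does. Thus we can compute from $p$ a total program $F(p)$ for the running cost $\ell_1$ of an instance of Appendix C.

Kleene's recursion theorem [13] states that, for every total computable transformation $F$ of programs, some $p$ computes the same function as $F(p)$. For this $p$, the simulation is the planner's actual run on the resulting instance. It reports infinitely many lists, so infinitely many stages occur. As in Appendix D, the optimum ends in lane $\liminf j_n$, which infinitely many lists fail to visit. Now apply (5). ∎

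### F. Proof for Theorem 4

Take $m=N-1$. Remove from $\mathbb X_f$ and $\mathbb X_G$ all states with $s\ge S-1$ whose ordinate lies outside the open lanes $(4j,4j+1)$. We now allow $\varphi_n$ to extend into these walls. By (4), its values there affect no query.

Every point of an open lane can be reached at $s=S$ by attaining its ordinate before $s=S-2$ and then going straight. Hence Assumption 1 holds whenever $h_1$ attains its minimum over the open lanes. Statement (5) and Lemma 2 are unchanged.

After stage $n$ we hold a number $\rho_n>0$ and, for each lane $j$, a nondegenerate closed interval $J_j^n\subset(\rho_n,1)$. The initial choices are arbitrary. The active set is
$$Y_n=\bigcup_j\Big(4j+\big((0,\rho_n]\cup J_j^n\big)\Big).$$

At stage $n$, choose $j_n$ as in Appendix D. Use Lemma 2(a), with $\gamma=1/(Mn)$, to choose
$$I_j\subset J_j^{n-1}\quad(j\ge j_n),\qquad I_j\subset(0,\rho_{n-1})\quad(j<j_n).$$
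Take $J_j^n$ in the interior of $I_j$. By Lemma 2(b), choose $\rho_n\le\rho_{n-1}/2$ so that $(0,2\rho_n]$ lies to the left of every $I_j$ and meets $Z$ with probability at most $1/n$.

Let $\varphi_n$ equal 1 on $Y_n$ and vanish, in each open lane $j$, at offsets outside $(0,2\rho_n]\cup I_j$. Choose $a_n$ as in (3). As before, on the final instance $L_n$ visits $j_n$ with probability at most $k/M+2/n$. Over the open lanes, $h_1\ge-\sum a_n$, with equality exactly on $Y=\bigcap_nY_n$.

Let $j^*=\limsup_nj_n$. The intervals $J_{j^*}^n$ are eventually nested, so $Y$ meets lane $j^*$. If $j<j^*$, then for infinitely many $n$ all active offsets in lane $j$ are at most $\rho_{n-1}$. Since $\rho_n\to0$, the set $Y$ misses that lane. The optimum therefore exists and ends in lane $j^*$. Apply (5) at the stages with $j_n=j^*$. ∎

### G. Proof for Theorem 5

(a) Use Appendix C with $m=N-1$ and no walls. We construct $H_0,\dots,H_{M-1}$ and intervals $J^0=[0,1]\supset J^1\supset\cdots$ with the following property. The minimizers of $H_{j-1}$ lie in lanes $j,\dots,M$ and include all offsets in $J^{j-1}$ in those lanes.

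On $H_{j-1}$, the optimum ends in lane $j$. By near-optimality and (5), some list $L_{n_j}$ visits $j$ with probability at least $1-\gamma/(2M)$.

If $j<M$, use Lemma 2(a) to find $I\subset J^{j-1}$ that is queried by iteration $n_j$ with probability at most $\gamma/(2M)$. Take $J^j$ in its interior. Let $\varphi_j$ be supported at offsets in $I$ in lanes $j+1,\dots,M$, and equal 1 at offsets in $J^j$ there. With $a_j$ as in (3), $H_j$ has the required property.

On the final instance $H_{M-1}$, Lemma 2(c) shows that each $L_{n_j}$ visits $j$ with probability at least $1-\gamma/M$. With probability at least $1-\gamma$, all $M$ disjoint blocks are visited.

(b) Put $\varepsilon=\varepsilon_{n_0}$, and let $R$ be the list of lexList with $r=1$ at iteration $n_0$. Then $|R|\le W(q,N-1)$, and every member has $c_1\le c_1^*+2\varepsilon$. Some $\pi'\in R$ has cells at most those of $\pi_{n_0}$ in costs $2,\dots,N$.

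At each later iteration, compute $\mu_n$ as in Algorithm 1 and let
$$R_n=\{\pi\in R:\ g_2(c_2(\pi))\le g_2(\mu_n+2\varepsilon)\}.$$
Report one member of $R_n$ for each minimal cell vector in costs $3,\dots,N$. This gives at most $W(q,N-2)$ plans, all from $R$.

Since $\mu_n\to c_2^*$, eventually $\mu_n+2\varepsilon\ge c_2(\pi_{n_0})$, and then $\pi'\in R_n$. So some reported $\pi$ has cells at most those of $\pi_{n_0}$ in costs $3,\dots,N$. By (1),
$$c_i(\pi)\le c_i^*+\tfrac1q+2\varepsilon\quad(i\ge3),\qquad c_2(\pi)\le c_2^*+\tfrac1q+3\varepsilon+o(1).$$
As $1/q+3\varepsilon\le\eta$, we obtain $\limsup_n e(L_n)\le\eta$. ∎
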